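\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1:}}{\qed\medskip}
\newenvironment{assumption}[1]{\par\medskip\noindent{\bf Assumption #1.}}{\par\medskip}
\newenvironment{algo}[1]{\par\medskip\noindent{\bf Algorithm #1.}}{\par\medskip}
\renewcommand{\labelenumi}{\emph{\roman{enumi})}}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\e}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\rs}{{\rho^*}}
\newcommand{\rss}{{\rho^{**}}}
\newcommand{\hr}{{\hat\rho}}
\newcommand{\hB}{\hat{\mathcal B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\pen}{pen}

\begin{document}
\title{Minimax Optimal Estimation of Density-Based Clusters:\\
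Adaptation Is Possible Exactly for Thickness of Order One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation, in measure, of the clusters that emerge at the splits of a density cluster tree in dimension $d\ge2$. The density may be discontinuous. As in the work of Steinwart, Sriperumbudur and Thomann, it is described by a thickness order $\gamma$ and by separation, flatness and boundary exponents $\kappa$, $\vt$ and $\alpha$. We show that the minimax rate is
\[
n^{-\frac{\vt\alpha}{2\alpha+\vt d}}+(\log n/n)^{\frac{\vt\gamma\kappa}{2\gamma\kappa+d}} .
\]
This proves a conjecture of Steinwart and determines the logarithmic factors. For $\gamma=1$, one algorithm based on kernel density estimators attains this rate at every split of the tree, with the exponents of that split and without knowing them. For every $\gamma<1$, any estimator that does not know the exponents loses a power of $n$ for some of them, whereas knowing $\alpha$ suffices to avoid the loss.
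\end{abstract}
\textbf{MSC2020 Subject Classification:} \textbf{Primary:} 62H30; \textbf{Secondary:} 62G05, 62C20

\section{Introduction}

In density-based clustering, as proposed by Hartigan \cite{Har}, one observes an i.i.d.\ sample $D=(x_1,\dots,x_n)$ from a distribution $P$ with Lebesgue density $h$ and looks for the connected components of the sets $\{h\ge\rho\}$. Some authors fix the level $\rho$ in advance, see e.g.\ \cite{RW}. Others estimate the hierarchy formed by the components at all levels, usually for continuous $h$, see \cite{CDKL,WLR}.

The papers \cite{St11,SS12,St15} let the distribution determine the level. They estimate the first level $\rs$ at which the level set falls apart, together with the two clusters that appear there. Steinwart, Sriperumbudur and Thomann \cite{SST} extend this approach to kernel density estimators (KDEs) and to all splits of a finite tree. They assume no continuity. Instead, their rates depend on four geometric exponents $\gamma,\kappa,\vt,\alpha$, which we recall below. For the Lebesgue measure of the symmetric difference between the clusters and their estimates, the finite sample bound \cite[Theorem 5.1]{SST} leads to the rate
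\begin{equation}\label{old}
\Bigl(\frac{(\log n)^3(\log\log n)^2}{n}\Bigr)^{\frac{\vt\varrho}{2\varrho+\vt d}},\qquad \varrho:=\min\{\alpha,\vt\gamma\kappa\},
\end{equation}
see \cite[Corollary 5.7]{SST}. For kernels with bounded support, and for the histograms of \cite{St15}, the factor $(\log n)^3$ becomes $\log n$.

Three questions remain. First, Steinwart \cite[Section 4]{St15} conjectured that \eqref{old} is minimax optimal up to logarithms, but neither paper has a lower bound. Second, the bandwidth behind \eqref{old} depends on all four exponents. The data-driven bandwidth of \cite{St15,SST} only needs $\gamma$, but it is tuned to the split level, and this is the wrong scale for the clusters when $\alpha<\vt\gamma\kappa$. Third, the guarantee for this data-driven choice extends to the whole tree only if all splits have the same exact separation exponent. We answer these questions for $d\ge2$:
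\begin{enumerate}
\item We improve \eqref{old} to
\begin{equation}\label{rate}
r_n(\kappa,\vt,\alpha):=n^{-\frac{\vt\alpha}{2\alpha+\vt d}}+\Bigl(\frac{\log n}{n}\Bigr)^{\frac{\vt\gamma\kappa}{2\gamma\kappa+d}}
\end{equation}
and prove a matching lower bound for all values of the exponents. Thus the conjecture is true, and a logarithm is needed if and only if $\vt\gamma\kappa\le\alpha$.
\item For $\gamma=1$, the case regarded as most natural in \cite{St15,SST}, our algorithm attains \eqref{rate} without knowing $\kappa$, $\vt$ or $\alpha$. It does so simultaneously at all splits, each with its own exponents. The gain over the data-driven strategy of \cite{St15,SST} is a power of $n$ when $\alpha<\vt\kappa$, see Section \ref{sec:comp}. For $\gamma<1$, the algorithm adapts to $\kappa$ and $\vt$ if $\alpha$ is given.
\item We show that for every $\gamma<1$ no estimator adapts to both $\vt$ and $\alpha$, not even up to a small power of $n$.
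\end{enumerate}

Our algorithm does not select a bandwidth. It cuts the range of $h$ above the estimated split level into bands of geometrically increasing height and estimates each band with the smallest bandwidth at which the band is visible. A large bandwidth may mistake a mixture of high and low density for a low band. Thickness of order one rules out such mistakes, and no smaller order does.

Section \ref{sec:pre} collects the assumptions. Section \ref{sec:gen} presents the algorithm and its deterministic guarantees, and Section \ref{sec:kde} verifies their hypotheses for KDEs. The main results are stated in Section \ref{sec:stat} and compared to earlier work in Section \ref{sec:comp}. Section \ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:pre}

Throughout, $d\ge2$, $X:=[0,1]^d$, and $\mu$ is the Lebesgue measure. Distances and closed balls $B(x,\delta)$ refer to the supremum norm; another norm would only change constants. For $A\subset\R^d$ we write $A^{+\delta}:=\{x\in\R^d:\dist(x,A)\le\delta\}$ and $A^{-\delta}:=\R^d\setminus(\R^d\setminus A)^{+\delta}$.

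The notions of this section come from \cite{St15,SST}. We fix the thickness order $\gamma\in(0,1]$, and we bound all constants occurring in the assumptions by one integer $L\ge1$. Each assumption becomes weaker when $L$ increases. The level sets of $P$ are $M_0:=X$ and $M_\rho:=\supp\mu(\,\cdot\,\cap\{h\ge\rho\})$ for $\rho>0$. They are compact and do not depend on the version of $h$.

\begin{assumption}{P}
$P$ is a distribution on $X$ with a density $h\le L$, and $\mu(M_\rho\triangle\{h\ge\rho\})=0$ for all $\rho>0$.
\end{assumption}

The last condition follows from the normality required in \cite{SST}. Assumption P is in force from now on. We call $A\subset M_\rho$ \emph{$\delta$-thick} (at level $\rho$) if
\[
\dist(x,M_\rho^{-\delta})\le L\delta^\gamma,\qquad x\in A,
\]
and \emph{thick} if this holds for all $\delta\in(0,1/L]$. A \emph{branch} is a pair $(\rho_0,V)$, where $V$ is a connected component of $M_{\rho_0}$. The \emph{root} is the branch $(0,X)$. For a branch we write $V_\rho:=V\cap M_\rho$. The next two assumptions describe branches without and with a split.

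\begin{assumption}{S}
For all $\rho>\rho_0$, the set $V_\rho$ is connected or empty, and for each $\delta\in(0,1/L]$ it is $\delta$-thick or has diameter at most $2L\delta^\gamma$.
\end{assumption}

\begin{assumption}{M}
There are $\rs\ge\rho_0$ and $\rss\ge\rs+1/L$ such that, for all $\rho\in(\rho_0,\rss]$, the set $V_\rho$ is thick and one of the following holds: $V_\rho$ is connected and $\rho\le\rs$, or $V_\rho$ has exactly two components $A^1_\rho,A^2_\rho$ and $\rho\ge\rs$. The sets $A^i_\rho$ decrease in $\rho$, and $\dist(A^1_\rss,A^2_\rss)\ge1/L$.
\end{assumption}

The \emph{clusters} of such a branch are $A_i^*:=\bigcup_{\rho\in(\rs,\rss]}A^i_\rho$, and its \emph{children} are the branches $(\rss,A^i_\rss)$, $i=1,2$. A \emph{split tree} of $P$ is a finite binary tree of branches that starts at the root and in which every inner node satisfies Assumption M and is followed by its children. It is \emph{complete} if all leaves satisfy Assumption S. Complete split trees cover the finite split-trees of \cite{SST}. The tree with one inner node and arbitrary leaves is the setting of \cite{St15}. By induction, every node of a split tree satisfies
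\begin{equation}\label{apart}
\dist(V,M_{\rho_0}\setminus V)\ge1/L .
\end{equation}

Rates require three more exponents $\kappa,\vt\in(0,\infty]$ and $\alpha\in(0,1]$.

\begin{assumption}{R}
The branch satisfies Assumption M and:
\begin{enumerate}
\item \emph{Separation.} $\dist(A^1_{\rs+s},A^2_{\rs+s})\ge s^{1/\kappa}/L$ for all $s\in(0,\rss-\rs]$.
\item \emph{Flatness.} $\mu(V\cap\{0<h-\rs<s\})\le(Ls)^\vt$ for all $s>0$.
\item \emph{Boundary.} $\mu\bigl((A^i_\rho)^{+\delta}\setminus(A^i_\rho)^{-\delta}\bigr)\le L\delta^\alpha$ for all $\rho\in(\rs,\rss]$, $\delta\in(0,1/L]$ and $i=1,2$.
\end{enumerate}
\end{assumption}

Expressions with infinite exponents are read as limits. In particular, $r_n=n^{-\alpha/d}$ for $\vt=\infty$. Unlike Polonik's condition \cite{Pol}, flatness is one-sided, so $h$ may equal $\rs$ on a large set outside the clusters.

\section{A Generic Algorithm with Level-Dependent Bandwidths}\label{sec:gen}

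Let $\ca Q_j$ be the set of closed dyadic cubes in $X$ with side $\delta_j:=2^{-j}$. In this section we assume that every cube $Q\subset X$ carries a probability density $K_Q\le\bar K/\mu(Q)$ that vanishes outside $Q$, and that we are given estimates $\hat h(Q)\ge0$ of $h(Q):=\int K_Qh\,d\mu$.

The first stage finds the splits and, for each cluster, a region in which to look for it. Put $\tau_j:=L\delta_j^\gamma$ and $\delta_*:=(2L^2)^{-1/\gamma}$, and let $j_0$ be the smallest index with $4\tau_{j_0}\le\delta_*$. Given tolerances $0<\eta_{j_0}\le\dots\le\eta_{j_1}$, define
\[
O_\rho:=X\cap\bigcap_{j=j_0}^{j_1}\Bigl(\bigcup\bigl\{Q\in\ca Q_j:\hat h(Q)\ge\rho-\eta_j\bigr\}\Bigr)^{+\tau_j}.
\]
These sets decrease in $\rho$, and $O_0=X$. A component of $O_\rho$ is \emph{confirmed} if it contains $Q^{+2\tau_{j_0}}$ for some $Q\in\ca Q_{j_0}$ with $\hat h(Q)\ge\rho+\eta_{j_0}$. Closing gaps of size $\tau_j$ and discarding components that do not reach a higher level are ideas of \cite{St11,St15}. The intersection over $j$ lets each split benefit from its own best bandwidth.

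\begin{algo}{1}
\emph{Input:} a level $\hr_0$ and a component $U$ of $O_{\hr_0}$. The first call has input $(0,X)$.

Find the smallest $\hr>\hr_0$ in $n^{-1}\mathbb N$ for which $U$ contains at least two confirmed components of $O_\hr$. If there is none, stop. Otherwise, report a split consisting of $\hr$ and these components $U_1,U_2,\dots$, and call Algorithm 1 for each $(\hr,U_i)$.
\end{algo}

The uncertainty control needed for this stage is
\begin{equation}\label{U1}
|\hat h(Q)-h(Q)|\le\eta_j,\qquad Q\in\ca Q_j,\quad j_0\le j\le j_1 .
\end{equation}
We say that an input $(\hr_0,U)$ \emph{fits} the branch $(\rho_0,V)$ if $\hr_0\le\rho_0$, $U\cap M_{\rho_0}=V$, and $U\cap M_\rho$ is connected and thick for all $\rho\in(\hr_0,\rho_0]$. The input $(0,X)$ fits the root.

\begin{theorem}\label{thm:tree}
Assume \eqref{U1}, and let $(\hr_0,U)$ fit a node $(\rho_0,V)$ of a split tree.
\begin{enumerate}
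\item If the node satisfies Assumption S, the call with input $(\hr_0,U)$ reports nothing.
\item Let the node satisfy Assumption M, and let $j_0\le j\le j_1$ and $s>0$ satisfy
\[
s+4\eta_j+1/n\le1/(2L)\qquad\text{and}\qquad\dist(A^1_{\rs+s},A^2_{\rs+s})>4\tau_j .
\]
Then the call reports a level $\hr\in[\rs,\rs+s+2\eta_j+1/n]$ and exactly two sets. In a suitable order, they satisfy $U_i\cap M_\rho=A^i_\rho$ for all $\rho\in[\hr,\rss]$. In particular, the inputs $(\hr,U_i)$ fit the children.
\end{enumerate}
\end{theorem}

The second stage estimates a cluster from a reported pair $(\hr,U)$. Given $\e_0\in(0,1/(20L)]$, let $\e_j:=\e_0\delta_j^{-d/2}$ for $j\le J$, where $J$ is the largest index for which this number is at most $1/(20L)$, and let $\e_{J+1}:=\infty$. We put $m:=2L+1$ and divide each dyadic cube into $m^d$ congruent closed cubes, its \emph{parts}. For $\ca B\subset\ca Q_j$, a dyadic cube is \emph{mixed} if it contains both a member of $\ca B$ and a member of $\ca Q_j\setminus\ca B$. Let $k(\ca B)$ be the number of mixed cubes, and let
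\[
\pen(\emptyset):=0,\qquad\pen(\ca B):=k(\ca B)+\log n\quad\text{for }\ca B\ne\emptyset .
\]

\begin{algo}{2}
\emph{Input:} a level $\hr$, a set $U$, and, only if $\gamma<1$, the exponent $\alpha$. For $j=0,\dots,J$:
\begin{itemize}
\item[1.] Let $\ca Y_j$ be the set of all $Q\in\ca Q_j$ with $Q\subset U$ such that \emph{every} part $Q'$ of $Q$ satisfies $2\e_j\le\hat h(Q')-\hr\le4\e_{j+1}$.
\item[2.] Let $\hB_j$ minimize $|\ca B\triangle\ca Y_j|+2\pen(\ca B)$ over $\ca B\subset\ca Q_j$, and let $B_j$ be the union of its cubes.
\item[3.] If $\gamma<1$ and $\mu(B_j)\le2\beta_j$, where $\beta_j:=72L\delta_j^\alpha+8\delta_j^d\log n$, then discard $B_j$.
\end{itemize}
Return the union $\hat A$ of the sets $B_j$ that have not been discarded.
\end{algo}

Step 2 is the usual penalized pruning of a dyadic tree, see \cite{Don,SN}. It takes one bottom-up pass, followed by a comparison with $\ca B=\emptyset$.

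A uniform bound like \eqref{U1} would cost a logarithm, so the second stage has to tolerate errors. Let $\ca E_j$ be the set of all $Q\in\ca Q_j$ that have a part $Q'$ with $|\hat h(Q')-h(Q')|>\e_j$. We only require
\begin{equation}\label{U2}
|\ca B\cap\ca E_j|\le|\ca B|/4+\pen(\ca B),\qquad\ca B\subset\ca Q_j,\quad0\le j\le J .
\end{equation}
This condition involves neither $\hr$ nor $U$. Both stages and all splits can therefore use the same data.

\begin{theorem}\label{thm:oracle}
Assume \eqref{U2}, and consider a branch that satisfies Assumption M and the boundary condition with exponent $\alpha$. Let $\hr\in[\rs,\rs+1/(2L)]$, $i\in\{1,2\}$, and $U\cap M_\rho=A^i_\rho$ for all $\rho\in(\hr,\rss]$. Then the output of Algorithm 2 satisfies
\[
\mu(\hat A\triangle A_i^*)\le C\min_{0\le l\le J}\Bigl(\mu\bigl(A_i^*\setminus A^i_{\hr+10\e_l}\bigr)+\delta_l^\alpha+\delta_l^d\log n\Bigr),
\]
where $C$ only depends on $d$, $L$ and $\bar K$.
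\end{theorem}

\section{Uncertainty Control without a Logarithm}\label{sec:kde}

Let $K$ be a bounded symmetric probability density supported in $[-1,1]^d$. For a cube $Q$ with center $z$ and side $2\delta$ we take
\[
K_Q(x):=\delta^{-d}K\Bigl(\frac{z-x}{\delta}\Bigr),\qquad\hat h(Q):=\frac1n\sum_{i=1}^nK_Q(x_i),\qquad\bar K:=2^d\|K\|_\infty\ge1 .
\]
Thus $\hat h(Q)$ is the KDE with bandwidth $\delta$, evaluated at $z$. Since we only use finitely many points $z$, we need no covering number assumption on $K$. With $q_0:=\frac12\,3^{-2^d}$, we set
\begin{equation}\label{tuning}
\eta_j^2:=\frac{12\bar KL\log n}{n\delta_j^d},\qquad\e_0^2:=\frac{4\bar KLm^d\log(2m^d/q_0)}{n},
\end{equation}
and we let $j_1$ be the largest index with $\eta_{j_1}\le1$.

\begin{theorem}\label{thm:kde}
Let $n\ge5$ be so large that $\eta_{j_0}\le1$ and $\e_0\le1/(20L)$. Then \eqref{U1} and \eqref{U2} hold simultaneously with probability $P^n$ at least $1-1/n$.
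\end{theorem}

\section{Statistical Analysis: Optimal Rates and Adaptivity}\label{sec:stat}

We run Algorithm 1 with the parameters \eqref{tuning} and apply Algorithm 2 to every reported pair $(\hr,U_i)$, which gives a set $\hat A_i$. Our main upper bound is the following.

\begin{theorem}\label{thm:upper}
Let $P$ have a split tree whose inner nodes satisfy Assumption R, with exponents that may vary from node to node. If $\gamma<1$, let the boundary condition hold with the $\alpha$ given to Algorithm 2. Then there are $C$ and $n_0$, only depending on $d$, $K$, $\gamma$, $L$ and the exponents, such that for all $n\ge n_0$ the following statements hold with probability $P^n$ at least $1-1/n$:
\begin{enumerate}
\item Every inner node is reported at its correct position in the tree. If its exponents are $(\kappa,\vt,\alpha)$, then, for a suitable order of the two sets,
\[
0\le\hr-\rs\le C\Bigl(\frac{\log n}n\Bigr)^{\frac{\gamma\kappa}{2\gamma\kappa+d}}\qquad\text{and}\qquad\sum_{i=1}^2\mu(\hat A_i\triangle A_i^*)\le C\,r_n(\kappa,\vt,\alpha).
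\]
\item If the split tree is complete, no other split is reported.
\end{enumerate}
\end{theorem}

For the lower bounds it suffices to consider the first split. Let $\ca P_L(\gamma,\kappa,\vt,\alpha)$ be the set of distributions that satisfy Assumption P and whose root satisfies Assumption R. An \emph{estimator} is any measurable rule that maps $D$ to two Borel sets $\hat A_1,\hat A_2$. Its loss $\ell$ is the smaller value of $\sum_i\mu(\hat A_i\triangle A_i^*)$ over the two orders.

\begin{theorem}\label{thm:lower}
For all $\gamma,\alpha\in(0,1]$ and $\kappa,\vt\in(0,\infty]$ there are $L$, $n_0$ and $c>0$ such that, for all $n\ge n_0$, every estimator satisfies
\[
\sup_{P\in\ca P_L(\gamma,\kappa,\vt,\alpha)}P^n\bigl(\ell\ge c\,r_n(\kappa,\vt,\alpha)\bigr)\ge\frac13 .
\]
\end{theorem}

The next result shows that the extra input for $\gamma<1$ cannot be dropped.

\begin{theorem}\label{thm:noadapt}
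For every $\gamma\in(0,1)$ there are two pairs $(\vt_1,\alpha_1)$, $(\vt_2,\alpha_2)$ and constants $L$, $n_0$ and $c>0$ such that, for all $n\ge n_0$, every estimator satisfies
\[
\max_{b=1,2}\ \sup_{P\in\ca P_L(\gamma,\infty,\vt_b,\alpha_b)}P^n\bigl(\ell\ge n^c\,r_n(\infty,\vt_b,\alpha_b)\bigr)\ge\frac13 .
\]
\end{theorem}

Here $\kappa=\infty$, so the obstruction occurs for well separated clusters whose split level can be estimated at an almost parametric rate.

Let us say that \emph{adaptation is possible} for $\gamma$ if, for every $L$, there is a sequence of estimators with the following property: for all $(\kappa,\vt,\alpha)$ there is a $C$ such that $P^n(\ell>Cr_n(\kappa,\vt,\alpha))\to0$ uniformly over $\ca P_L(\gamma,\kappa,\vt,\alpha)$. The three theorems immediately give:

\begin{corollary}
For given exponents and all sufficiently large $L$, the minimax rate over $\ca P_L(\gamma,\kappa,\vt,\alpha)$ is $r_n(\kappa,\vt,\alpha)$. Adaptation is possible if and only if $\gamma=1$.
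\end{corollary}

\section{Comparisons}\label{sec:comp}

We begin with \cite{St15,SST}. The rate \eqref{old} requires all exponents to be known. Even then, Theorem \ref{thm:upper} removes the iterated logarithm, and it removes all logarithms if $\alpha<\vt\gamma\kappa$. The larger difference concerns unknown exponents. The data-driven rule of \cite{St15,SST} picks the bandwidth $\delta$ that yields the lowest split level. Up to logarithms, this aims at $\delta=n^{-1/(2\gamma\kappa+d)}$, while the bound for the clusters contains the term $\delta^\alpha$. For $\gamma=\vt=\alpha=1$, this term is $n^{-1/(d+2\kappa)}$, so it deteriorates as the clusters become better separated. Our rate is $n^{-1/(d+2)}$ for all $\kappa>1$.

The last display of \cite[Section 5]{SST} states the exponent $\vt\gamma\kappa/(2\gamma\kappa+\vt d)$ for the data-driven rule under Assumption R, with no condition on $\alpha$. In the example above with $\kappa=2$, this is $2/(d+4)>1/(d+2)$. By Theorem \ref{thm:lower}, such a bound cannot hold uniformly over the class without a restriction on the exponents.

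In some respects \cite{SST} is more general. It includes $d=1$ and kernels with exponential tails. Like ours, its strategy needs $\gamma$, but it uses slowly growing factors where we use a bound $L$ on the constants.

The guarantees of \cite{CDKL,WLR} for the cluster tree concern the separation of components and the split levels, and their rates rest on continuity or smoothness of $h$. Our problem is also related to level set estimation at a \emph{known} level. Penalized dyadic trees are used under box-counting conditions in \cite{SN,WN}. There, errors are weighted by the distance of the function from the level, so errors on a plateau at that level cost nothing. Rigollet and Vert \cite{RV} treat plateaus by raising the threshold, for H\"older densities of known smoothness. Singh, Scott and Nowak \cite{SSN} adapt to one regularity exponent in the Hausdorff distance, assuming thickness of order one and matching upper and lower bounds on the growth of $h$ near the boundary. In Theorem \ref{thm:oracle}, by contrast, both leading terms decay with unknown exponents.

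Bandwidths that vary in space are classical, see e.g.\ \cite{LMS}, and Patschkowski and Rohde \cite{PR} let them respond to the size of a H\"older density in order to estimate its support. Theorem \ref{thm:lower} uses Assouad's method and the method of fuzzy hypotheses, see \cite{Tsy}. Theorem \ref{thm:noadapt} uses priors with matching moments, a technique we take from \cite{LNS,CL}. The additional difficulty is to keep all level sets thick, for which we construct a random cascade with two absorbing states.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for the Generic Algorithm in Section \ref{sec:gen}}

We use two elementary facts for $\rho>0$. The first follows from Assumption P, the second from the compactness of $M_\rho$.
\begin{itemize}
\item[(F1)] If $Q\subset M_\rho$, then $h(Q)\ge\rho$. If $Q\cap M_\rho=\emptyset$, then $h(Q)<\rho$.
\item[(F2)] If $x$ lies in a $\delta$-thick subset of $M_\rho$, there is a $y$ with $\|x-y\|\le L\delta^\gamma$ and $B(y,\delta)\subset M_\rho$. Every cube of side $\delta$ containing $y$ then lies in $M_\rho$.
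\end{itemize}

\begin{proofof}{Theorem \ref{thm:tree}}
By (F1), (F2) and \eqref{U1}, a subset of $M_\rho$ that is $\delta_j$-thick for all $j\ge j_0$ lies in $O_\rho$. Conversely, (F1), \eqref{U1} and $\delta_j\le\tau_j$ give
\begin{equation}\label{outer}
O_\rho\subset M_{\rho-2\eta_j}^{+2\tau_j},\qquad j_0\le j\le j_1,\quad\rho>2\eta_j .
\end{equation}

Let $\rho>\hr_0$, and under Assumption M also $\rho\le\rss$. We claim that every confirmed component $U'\subset U$ of $O_\rho$ contains a component of $U\cap M_\rho$. Indeed, by (F1) the confirming cube $Q$ meets some component $A$ of $U\cap M_\rho$. If $A$ has diameter at most $2\tau_{j_0}$, then $A\subset Q^{+2\tau_{j_0}}\subset U'$. Otherwise, our assumptions show that $A$ is $\delta_j$-thick for all $j\ge j_0$. Then $A$ is a connected subset of $O_\rho$ that meets $U'$, so again $A\subset U'$.

\emph{i).} The set $U\cap M_\rho$ never has two components, so the claim gives the assertion.

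\emph{ii).} Let $\rho$ be the smallest element of $n^{-1}\mathbb N$ with $\rho\ge\rs+s+2\eta_j$. Then $\rho+2\eta_{j_0}\le\rss$. The set $A^i_\rho$ lies in a component $U_i'$ of $O_\rho$, and $U_i'\subset U$ because $O_\rho\subset O_{\hr_0}$. By \eqref{apart} and $4\tau_j<1/L$, the distance between $A^1_{\rs+s}$ and the rest of $M_{\rs+s}$ exceeds $4\tau_j$. Hence \eqref{outer} implies $U_1'\ne U_2'$.

By (F2), there is a ball $B(y,\delta_*)\subset M_\rss$ with $\dist(y,A^i_\rss)\le L\delta_*^\gamma=1/(2L)$. By \eqref{apart} for the children, this ball lies in $A^i_\rss\subset U_i'$. A cube $Q\in\ca Q_{j_0}$ containing $y$ satisfies $Q^{+2\tau_{j_0}}\subset B(y,\delta_*)$ and $\hat h(Q)\ge\rss-\eta_{j_0}\ge\rho+\eta_{j_0}$. Thus $U_1'$ and $U_2'$ are confirmed, and the call reports a level $\hr\le\rho$.

By the claim, $U\cap M_\hr$ is disconnected. Therefore $\hr>\rho_0$ and $\hr\ge\rs$, and the components are $A^1_\hr$ and $A^2_\hr$. Using the claim again, we see that exactly two sets are reported and that each contains one of these components. Intersecting with the higher level sets finishes the proof.
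\end{proofof}

The next lemma describes Step 2 of Algorithm 2. We omit the index $j$ of $\ca Y_j$, $\ca E_j$ and $\hB_j$.

\begin{lemma}\label{lem:prune}
Assume \eqref{U2}, and let $\ca F,\ca G\subset\ca Q_j$ satisfy $\ca F\setminus\ca E\subset\ca Y$ and $\ca Y\setminus\ca E\subset\ca G$. Then
\[
|\ca F\setminus\hB|\le8\bigl(k(\ca F)+\log n\bigr),\qquad|\hB\setminus\ca G|\le8\bigl(k(\ca G)+\log n\bigr),\qquad|\hB|\le4|\ca Y\setminus\ca E| .
\]
\end{lemma}

\begin{proofof}{Lemma \ref{lem:prune}}
We first note that
\begin{equation}\label{additive}
k(\ca F\setminus\hB)+k(\hB\cup\ca F)\le k(\hB)+2k(\ca F),\qquad k(\hB\setminus\ca G)+k(\hB\cap\ca G)\le k(\hB)+2k(\ca G).
\end{equation}
Indeed, a dyadic cube that is mixed for $\ca F$ contributes at most $2$ to the first left-hand side. Inside any other dyadic cube, one of the sets $\ca F\setminus\hB$ and $\hB\cup\ca F$ is empty or full, and the other agrees with $\hB$ or with its complement. Such a cube contributes as much as it does to $k(\hB)$. The same reasoning applies to $\ca G$.

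Let $\ca R:=\ca F\setminus\hB$. Comparing $\hB$ with $\hB\cup\ca F$ gives
\[
0\le2|\ca R\setminus\ca Y|-|\ca R|+2\pen(\hB\cup\ca F)-2\pen(\hB).
\]
Since $|\ca R\setminus\ca Y|\le|\ca R\cap\ca E|\le|\ca R|/4+\pen(\ca R)$, we obtain
\[
|\ca R|\le4\bigl(\pen(\ca R)+\pen(\hB\cup\ca F)-\pen(\hB)\bigr),
\]
and \eqref{additive} yields the first assertion. For $\ca R:=\hB\setminus\ca G$, the comparison with $\hB\cap\ca G$ gives
\[
0\le2|\ca R\cap\ca Y|-|\ca R|+2\pen(\hB\cap\ca G)-2\pen(\hB).
\]
Now $\ca R\cap\ca Y\subset\ca E$, and the second assertion follows in the same way. Finally, the comparison with $\emptyset$ and \eqref{U2} give
\[
|\hB|+2\pen(\hB)\le2|\hB\cap\ca Y|\le2|\ca Y\setminus\ca E|+|\hB|/2+2\pen(\hB),
\]
which is the third assertion.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:oracle}}
Write $A(t):=U\cap M_{\hr+t}=A^i_{\hr+t}$ for $0<t\le1/(2L)$, and $A(\infty):=\emptyset$. For $0\le j\le J$ we consider the bands
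\[
Z_j:=A(3\e_j)\setminus A(3\e_{j+1}),\qquad W_j:=A(\e_j)\setminus A(10\e_{j+1}).
\]
Both lie in $A_i^*$. We derive two bounds for $B_j$, to be used for small and large bandwidths, respectively.

\emph{A bound in terms of the boundary.} Let $\ca F$ consist of the cubes of $\ca Q_j$ contained in $Z_j$. Let $\ca G$ consist of those that meet $A(\e_j)$ and are not contained in $A(10\e_{j+1})$. By (F1), each part $Q'$ of a cube in $\ca F$ satisfies $3\e_j\le h(Q')-\hr<3\e_{j+1}$, and hence $\ca F\setminus\ca E_j\subset\ca Y_j$. Each part $Q'$ of a cube in $\ca Y_j\setminus\ca E_j$ lies in $U$ and satisfies
\begin{equation}\label{marked}
\e_j\le h(Q')-\hr\le5\e_{j+1},
\end{equation}
and hence $\ca Y_j\setminus\ca E_j\subset\ca G$, again by (F1).

The cubes of $\ca Q_{j'}$ that meet $\partial A(t)$ have total volume at most $L\delta_{j'}^\alpha$. For $\delta_{j'}\le1/L$ this follows from the boundary condition, and otherwise from $L\delta_{j'}^\alpha\ge1$. Let $N$ be the number of dyadic cubes of side at least $\delta_j$ that meet the boundary of one of the four sets defining $Z_j$ and $W_j$. Since $d-\alpha\ge1$,
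\[
N\le4L\sum_{j'\le j}\delta_{j'}^{\alpha-d}\le8L\delta_j^{\alpha-d}.
\]
Every other dyadic cube of side at least $\delta_j$ is contained in or disjoint from each of the four sets. Thus $k(\ca F),k(\ca G)\le N$, at most $N$ cubes of $\ca Q_j\setminus\ca F$ meet $Z_j$, and at most $N$ cubes of $\ca G$ are not contained in $W_j$. Lemma \ref{lem:prune} now gives
\begin{equation}\label{fine}
\max\bigl\{\mu(Z_j\setminus B_j),\ \mu(B_j\setminus W_j)\bigr\}\le(9N+8\log n)\delta_j^d\le\beta_j .
\end{equation}
If $B_j$ is discarded, then $\mu(Z_j)\le3\beta_j$. In all cases we therefore have $\mu(Z_j\setminus\hat A)\le3\beta_j$.

\emph{A bound in terms of the band.} We claim that
\begin{equation}\label{coarse}
\mu(B_j)\le8\bar Km^d\mu(W_j)\qquad\text{if $j<J$ and $B_j$ is not discarded.}
\end{equation}
For $\gamma<1$, this follows from $\mu(B_j)\le\mu(W_j)+\beta_j\le\mu(W_j)+\mu(B_j)/2$.

Let $\gamma=1$ and $Q\in\ca Y_j\setminus\ca E_j$. By \eqref{marked} and (F1), the central part of $Q$ contains a point $x\in A(\e_j)$. We apply (F2) to $x$ with $\delta:=\delta_j/m$. The resulting $y$ has distance at most $(L+\frac12)\delta=\delta_j/2$ from the center of $Q$. So $y$ lies in some part $Q'$ of $Q$, and $Q'\subset A(\e_j)$. In particular, $h-\hr\ge0$ almost everywhere on $Q'$. By \eqref{marked} and Markov's inequality, the set $\{h-\hr<10\e_{j+1}\}$ has probability at least $1/2$ under $K_{Q'}$. Assumption P and the bound on $K_{Q'}$ then give
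\[
\mu(Q\cap W_j)\ge\frac{\mu(Q')}{2\bar K}=\frac{\delta_j^d}{2\bar Km^d}.
\]
Summing over $Q$ and using $|\hB_j|\le4|\ca Y_j\setminus\ca E_j|$ proves \eqref{coarse}.

\emph{Summation.} Fix $l\le J$. Since $Z_l\cup\dots\cup Z_J=A(3\e_l)\supset A(10\e_l)$, we have
\[
\mu(A_i^*\setminus\hat A)\le\mu\bigl(A_i^*\setminus A(10\e_l)\bigr)+3\sum_{j\ge l}\beta_j .
\]
For $j<l$, the set $W_j$ lies in $A_i^*\setminus A(10\e_l)$. No point belongs to more than five of these sets, because $\e_{j+5}\ge16\e_{j+1}$. Using \eqref{coarse} for $j<l$ and \eqref{fine} for $j\ge l$, we find
\[
\mu(\hat A\setminus A_i^*)\le40\bar Km^d\mu\bigl(A_i^*\setminus A(10\e_l)\bigr)+\sum_{j\ge l}\beta_j .
\]
Finally, $\sum_{j\ge l}\beta_j\le72L\delta_l^\alpha/(1-2^{-\alpha})+16\delta_l^d\log n$. This proves the assertion with a constant that still depends on $\alpha$.

To remove this dependence from the statement we would need a lower bound on $\alpha$, and we supply it by the convention, used from now on, that $L$ also bounds $1/\alpha$. Then $1-2^{-\alpha}\ge1/(2L)$. Without this convention the theorem holds with $C$ replaced by $C/\alpha$, which makes no difference for Section \ref{sec:stat}, where constants may depend on the exponents.
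\end{proofof}

\subsection{Proofs for Section \ref{sec:kde}}

\begin{proofof}{Theorem \ref{thm:kde}}
Let $Q_1,\dots,Q_N$ be cubes of volume $w$ with disjoint interiors, and let $0<\e\le1$. For signs $s_i\in\{-1,1\}$, the function $g:=w\sum_is_iK_{Q_i}$ satisfies $|g|\le\bar K$ almost everywhere and $\E_Pg^2\le\bar KLNw$. By Bernstein's inequality, its empirical mean exceeds $\E_Pg+Nw\e$ with probability at most
\[
\exp\Bigl(-\frac{n(Nw\e)^2}{2\bar KLNw+\frac43\bar KNw\e}\Bigr)\le\exp\Bigl(-\frac{Nnw\e^2}{4\bar KL}\Bigr).
\]
A union bound over the signs gives
\begin{equation}\label{joint}
P^n\bigl(|\hat h(Q_i)-h(Q_i)|>\e\text{ for all }i\le N\bigr)\le\bigl(2e^{-nw\e^2/(4\bar KL)}\bigr)^N .
\end{equation}
Condition \eqref{U1} involves at most $2n$ cubes. By \eqref{joint} with $N=1$, it fails with probability at most $4n^{-2}$.

For $\ca S\subset\ca Q_j$, we apply \eqref{joint} to each choice of one part from every cube of $\ca S$. With \eqref{tuning} this yields $P^n(\ca S\subset\ca E_j)\le q_0^{|\ca S|}$. Since $q_0\le1/162<e^{-5}$, a fixed $\ca B\ne\emptyset$ violates \eqref{U2} with probability at most
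\[
2^{|\ca B|}q_0^{|\ca B|/4+k(\ca B)+\log n}\le q_0^{k(\ca B)}n^{-5}.
\]
A set $\ca B$ is determined by listing, in breadth-first order, whether $X$ and the dyadic children of each mixed cube are full, empty or mixed. So at most $3^{1+2^dk}$ sets have $k(\ca B)=k$. Summing over $k\ge0$ and over the at most $n$ indices $j$, we see that \eqref{U2} fails with probability at most $6n^{-4}$. Finally, $4n^{-2}+6n^{-4}\le1/n$ for $n\ge5$.
\end{proofof}

\subsection{Proof of the Upper Bound in Section \ref{sec:stat}}

From now on, $\lesssim$ and $\asymp$ hide constants that depend neither on $n$ nor on the particular member of the class of distributions under consideration. They may depend on the exponents.

\medskip
\begin{proofof}{Theorem \ref{thm:upper}}
We work on the event of Theorem \ref{thm:kde}. Consider an inner node and write $e_n:=(\log n/n)^{\gamma\kappa/(2\gamma\kappa+d)}$. If $\kappa<\infty$, choose $j$ with $\delta_j\asymp(\log n/n)^{1/(2\gamma\kappa+d)}$ and $s:=(5L\tau_j)^\kappa$. If $\kappa=\infty$, choose $j:=j_0$ and $s:=1/n$. In both cases $s+\eta_j\lesssim e_n$, and for large $n$ the hypotheses on $j$ and $s$ in Theorem \ref{thm:tree} hold. By induction from the root, this theorem gives all assertions except the bound for the clusters.

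By Assumption P and flatness, $\mu(A_i^*\setminus A^i_{\rs+t})\le(Lt)^\vt$ for $0<t\le\rss-\rs$. Theorem \ref{thm:oracle}, which we apply with the constant $C/\alpha$ so that $\alpha$ is unrestricted, thus yields
\[
\mu(\hat A_i\triangle A_i^*)\lesssim\bigl(L(\hr-\rs+10\e_l)\bigr)^\vt+\delta_l^\alpha+\delta_l^d\log n,\qquad0\le l\le J .
\]
If $\vt<\infty$, choose $l$ with $\delta_l\asymp n^{-\vt/(2\alpha+\vt d)}$. Then $\e_l\asymp n^{-\alpha/(2\alpha+\vt d)}$, so $l\le J$ for large $n$, and $\e_l^\vt\asymp\delta_l^\alpha$. If $\vt=\infty$, choose $l:=J$. Then $\delta_l\asymp n^{-1/d}$, and the first term vanishes for large $n$. In both cases $\delta_l^d\log n\lesssim\delta_l^\alpha$, and we obtain $\mu(\hat A_i\triangle A_i^*)\lesssim r_n$.
\end{proofof}

\subsection{Proofs of the Lower Bounds in Section \ref{sec:stat}}

We begin with some reductions. We construct functions $f:R\to[1,2]$ on $R:=[-3,3]^d$, extended by zero, and verify Assumption R for them with $\rss=2$ and constants independent of $n$ and $f$. Mapping $R$ affinely onto $X$ and normalizing changes distances and levels by bounded factors. It therefore yields distributions $P_f$ in the corresponding class $\ca P_L$ for a fixed $L$. In all our examples, each $\{f\ge\rho\}$ is the closure of its interior and has a boundary of measure zero. Hence it equals $M_\rho$, and Assumption P holds, as does normality in the sense of \cite{SST}. For $\rho\le1$ the level set is $R$, which is connected and thick. Flatness only has to be checked for $s\le1$.

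For thickness and the boundary condition we use the following facts.
\begin{itemize}
\item[(G1)] If $x$ has distance at most $t$ from a cube of side at least $4\delta$ contained in $M$, then $\dist(x,M^{-\delta})\le t+2\delta$.
\item[(G2)] We have $A^{+\delta}\setminus A^{-\delta}\subset(\partial A)^{+\delta}$. If $A$ is a box with sides at most $t$, then $\mu((\partial A)^{+\delta})\lesssim\delta(t+\delta)^{d-1}$.
\end{itemize}

Let $\Pi_f$ be the law of the Poisson process with intensity $nf$. With probability $1-o(1)$, uniformly in $f$, this process has at least $n$ points, and $n$ randomly chosen ones then give a sample from $P_f^n$. It thus suffices to prove the lower bounds under $\Pi_f$, for randomized estimators and with $3/8$ in place of $1/3$. Moreover, $\ell\ge\mu(\hat A\triangle A_f)$, where $\hat A:=\hat A_1\cup\hat A_2$ and $A_f$ is the union of the two clusters. The usual reduction to testing gives:
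\begin{itemize}
\item[(T)] Suppose that the mixtures of $\Pi_f$ under two priors have total variation distance at most $1/4$, and that $\mu(A_f\triangle A_{f'})\ge2r$ whenever $f$ and $f'$ lie in the respective supports. Then every estimator has $\Pi_f(\ell\ge r)\ge3/8$ for some $f$ in one of the supports.
\end{itemize}
The total variation distance is at most $\frac12\sqrt{\chi^2}$, and the likelihood ratios $\Lambda_f:=d\Pi_f/d\Pi_{f_0}$ satisfy the standard identity
\begin{equation}\label{poisson}
\E_{\Pi_{f_0}}\Lambda_f\Lambda_{f'}=\exp\Bigl(n\int_R\frac{(f-f_0)(f'-f_0)}{f_0}\,d\mu\Bigr).
\end{equation}

Two of our three constructions share a fractal frame. A \emph{shell} is a closed cube from which a smaller concentric open cube has been removed. Its \emph{width} is half the difference of the two sides. A shell is a union of cubes whose side is its width, and it is connected since $d\ge2$.

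Fix $\alpha\in(0,1]$ and let $\lambda:=2^{-d/(d-\alpha)}<1/2$. Generation $0$ consists of the cube $(0,1)^d$. To pass from generation $i$ to $i+1$, cut the closure of each cube into $2^d$ congruent closed cubes and take the concentric open cubes of side $\lambda^{i+1}$. This leaves shells of width $c_\lambda\lambda^i$, where $c_\lambda:=(1-2\lambda)/4$. We stop at some side $u\in\{\lambda,\lambda^2,\dots\}$, call the final cubes \emph{holes}, and denote their union by $H$. Since $(2\lambda)^d=\lambda^\alpha$, we have $\mu(H)=u^\alpha$. The set $T:=[0,1]^d\setminus H$ is the union of all the shells. For $g:H\to[0,1)$ we define
\[
f_g:=2\ \text{ on }T\cup[-2,-1]^d,\qquad f_g:=1+g\ \text{ on }H,\qquad f_g:=1\ \text{ elsewhere on }R .
\]
For $s\in(0,1]$, the set $\{f_g\ge1+s\}$ consists of $[-2,-1]^d$ and $T\cup\{g\ge s\}$, which have distance $1$. If the latter set is always connected, then $\rs=1$ and separation holds for every $\kappa\in(0,\infty]$.

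\begin{lemma}\label{lem:frame}
The set $T$ is connected. Moreover, for $\delta\le c_\lambda/4$ and with constants independent of $u$:
\begin{enumerate}
\item $\dist(x,T^{-\delta})\lesssim\delta$ for $x\in T$, and $\dist(x,T^{-\delta})\lesssim u+\delta$ for $x\in H$.
\item Let $A$ be closed with $T\subset A\subset[0,1]^d$. Then $\mu((\partial A)^{+\delta})\lesssim\delta^\alpha$ for $\delta\ge u$, and $\mu((\partial A)^{+\delta})\lesssim\delta^\alpha+\mu((H\cap\partial A)^{+\delta})$ for $\delta<u$.
\end{enumerate}
\end{lemma}

\begin{proofof}{Lemma \ref{lem:frame}}
The $2^d$ shells cut from one cube share its center and cover its boundary. Except in generation $0$, this boundary belongs to a shell of the previous generation. Hence $T$ is connected.

\emph{i).} If $x$ lies in a shell of width at least $4\delta$, we apply (G1). If it lies in a thinner shell, consider the smallest shell of width at least $4\delta$ that surrounds it. Its width is less than $4\delta/\lambda$, so its diameter is $\lesssim\delta$, and (G1) applies again. Points of $H$ have distance at most $u$ from $T$.

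\emph{ii).} We have $\partial A\subset\partial[0,1]^d\cup\partial H\cup(H\cap\partial A)$. For $\delta\ge u$, we cover $H$ by the generation $i$ with $\lambda^i\le\delta<\lambda^{i-1}$ and get $\mu(H^{+\delta})\le2^{di}(3\delta)^d\lesssim\delta^\alpha$. For $\delta<u$, (G2) gives $\mu((\partial H)^{+\delta})\lesssim u^\alpha\delta/u\le\delta^\alpha$.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:lower}}
We treat the two terms of $r_n$ separately.

\emph{The first term.} Let $u$ be the largest power of $\lambda$ for which $\e:=u^{\alpha/\vt}/2$ satisfies $nu^d\e^2\le1/50$. Then $u^\alpha\asymp n^{-\vt\alpha/(2\alpha+\vt d)}$. Consider all $g$ that are equal to $0$ or to $\e$ on each hole. The sets $T\cup\{g\ge s\}$ are connected. By Lemma \ref{lem:frame} they satisfy the boundary condition. They are thick of order one, and hence of order $\gamma$: for points of a hole and $4\delta\le u$ we use (G1), and otherwise Lemma \ref{lem:frame}. Moreover, $\mu(\{0<f_g-1<s\})$ vanishes for $s\le\e$, and it is at most $u^\alpha$ for $s\le1$. This gives flatness with exponent $\vt$.

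Draw $g$ uniformly at random. Guess that $g=\e$ on a hole if $\hat A$ covers at least half of it, and that $g=0$ otherwise. Each wrong guess contributes at least $u^d/2$ to $\mu(\hat A\triangle A_{f_g})$. By \eqref{poisson}, changing $g$ on one hole changes $\Pi_{f_g}$ by at most $\frac12(e^{1/50}-1)^{1/2}<0.1$ in total variation. So each guess is wrong with probability at least $0.45$. The fraction of wrong guesses is therefore at least $0.1$ with probability at least $0.35/0.9>3/8$, and in this case $\ell\ge u^\alpha/20$.

\emph{The second term.} If $\vt\gamma\kappa>\alpha$, this term is of smaller order than the first. We may thus assume $\vt\kappa\le1/\gamma$. Let $k$ be the smallest positive integer for which $\tau:=2^{-k}$ satisfies $n\tau^{2\kappa+d/\gamma}\le\frac12\log(1/\tau)$, and put
\[
\e:=\tau^\kappa/2\asymp(\log n/n)^{\frac{\gamma\kappa}{2\gamma\kappa+d}},\qquad u:=\tau^{1/\gamma},\qquad\zeta:=1/\gamma-1/2 .
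\]
Writing $x=(x_1,x')$, we define
\[
S_i:=\bigl\{2^{-i}\le|x_1|\le2^{1-i},\ \|x'\|\le2^{-i\zeta}\bigr\},\quad0\le i\le k,\qquad S:=[2,2+\e^\vt]\times[-1,1]^{d-1}.
\]
Let $f_0$ equal $1+2^{-i\kappa}$ on $S_i$, $1+\e$ on $S$, and $1$ elsewhere on $R$, with the larger value on overlaps. For $s\in(0,1]$, the set $\{f_0\ge1+s\}$ is the union of the $S_i$ with $2^{-i\kappa}\ge s$, together with $S$ if $s\le\e$. It has two components, at distance at least $2s^{1/\kappa}$, so $\rs=1$. Flatness follows from $\mu(S)\lesssim\e^\vt$ and
\[
\mu(S_i)\lesssim2^{-i(1+\zeta)}\le2^{-i/\gamma}\le(2^{-i\kappa})^\vt .
\]
Each $S_i$ consists of two boxes with sides between $2^{-i/\gamma}$ and $2^{1-i/2}$, and $S$ merely prolongs one box of $S_0$. We apply (G2) to the boxes with $2^{-i/2}\ge\delta$ and note that the others lie in $B(0,2\delta)$. This gives the boundary condition with exponent $1$. For thickness, let $\delta\le1/4$ and let $i\le k$ be maximal with $2^{-i/\gamma}\ge4\delta$. The boxes with index at most $i$ are unions of cubes of side $4\delta$. Points of the remaining boxes, if there are any, have distance at most $2^{-i}\le2(4\delta)^\gamma$ from $S_i$. Now (G1) applies.

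Next we join the two components by a bridge. Let $N:=\lfloor\tau^{-1/2}/4\rfloor$. For $1\le l\le N$, the segment $[-\tau,\tau]\times\{(2lu,0,\dots,0)\}$ has both endpoints in $S_k$. For every $i\ge0$, cut it into $\lceil2^{i\gamma}\rceil\le2^i$ equal pieces and center a closed cube of side $2^{-i}u$ at the midpoint of each piece. Let $T_l$ be the union of the segment and all these cubes. The sets $T_l$ are compact, connected and mutually disjoint. They lie in $\{|x_1|\le\tau\}$ and have the same volume, which is at most $2u^d$. Let $f_l:=\max\{f_0,(1+\e)\mathbf 1_{T_l}\}$.

For $0<s\le\e$, the set $\{f_l\ge1+s\}=\{f_0\ge1+s\}\cup T_l$ is connected. To see that it is thick, let $x\in T_l$. If $4\delta>u$, then $\dist(x,S_k)\lesssim\tau\le(4\delta)^\gamma$, and we use the thickness shown above. Otherwise, let $i$ be maximal with $2^{-i}u\ge4\delta$. Then $x$ lies in one of the cubes of side at least $2^{-i}u$, or its distance from such a cube is at most $2^{-i}u+2^{-i\gamma}\tau\le2(8\delta)^\gamma$. Again (G1) applies.

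Above $1+\e$, the functions $f_l$ and $f_0$ have the same level sets. So $f_l$ has split level $1+\e$ and inherits separation and the boundary condition. It takes no value in $(1+\e,1+2\e)$. Hence $\{0<f_l-1-\e<s\}$ is empty for $s\le\e$ and lies in $\{0<f_0-1<2s\}$ otherwise, which gives flatness.

The sets $A_{f_0}$ and $A_{f_l}$ differ by $S$ up to a null set, and $\mu(S)\asymp\e^\vt$. By \eqref{poisson}, the $\chi^2$-divergence of $N^{-1}\sum_l\Pi_{f_l}$ from $\Pi_{f_0}$ is at most
\[
N^{-1}\exp(2n\e^2u^d)\le N^{-1}\tau^{-1/4}\to0 .
\]
An application of (T) finishes the proof.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:noadapt}}
We construct two priors on the functions $f_g$. Under the first, all of $H$ belongs to a cluster. Under the second, only a vanishing fraction of $H$ does.

\emph{Step 1: Parameters.} Let $\sigma:=(1-\gamma)/2$. Fix integers $I$ and $k$ so large that $\Delta:=1+I\sigma$ and $k$ satisfy
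\[
\Delta\ge3,\qquad\Delta-\sigma\ge\gamma(\Delta+2d),\qquad\sigma k\ge3d .
\]
Put $k':=2^Ik$, $\alpha:=\sigma/(\Delta k')$, and
\[
(\vt_1,\alpha_1):=\Bigl(\frac{\alpha}{\Delta d+\alpha},\ \alpha\Bigr),\qquad(\vt_2,\alpha_2):=\Bigl(\frac{2\alpha}{\Delta d},\ \frac\alpha\Delta\Bigr).
\]
We use the frame for this $\alpha$, with $u$ chosen such that $n\asymp u^{-(2\Delta d+d+\sigma)}$. Let $v:=u^\alpha=\mu(H)$ and $\e:=u^{\Delta d}$. Then
\begin{equation}\label{params}
n\e^2\asymp u^{-d-\sigma},\qquad(\e v)^{\vt_1}=v,\qquad\e^{\vt_2}=v^2 .
\end{equation}
Since $r_n(\infty,\vt_b,\alpha_b)\asymp n^{-1/(d/\alpha_b+2/\vt_b)}$, the two rates are of order
\[
v^{\frac{2\Delta d+d+\sigma}{2\Delta d+d+2\alpha}}\qquad\text{and}\qquad v^{\frac{2\Delta d+d+\sigma}{2\Delta d}} .
\]
Both exponents exceed $1$, because $2\alpha<\sigma$, and $v$ is of the order of a negative power of $n$. It therefore suffices to verify (T) with $r=v/4$. We assume throughout that $n$ is large; in particular, $v\le1/4$.

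The \emph{cells} of depth $0$ are the holes. For $i<I$, we cut each cell of depth $i$ into $\lceil u^{-\sigma}\rceil^d$ congruent cubes, its \emph{children}. Cells of depth $i$ have side $u_i\asymp u^{1+i\sigma}$. The \emph{grid} is the union of the shells of width $u_{I+1}:=u_Iu^{2d}$ that line the boundaries of the cells of depth $I$ from inside. Its volume is at most $2du^{2d}$. Within each hole, it is connected and touches $T$. From $\gamma(1+2\sigma)\le1$ and the choice of $\Delta$ we get
\begin{equation}\label{scales}
u_{i-1}\lesssim u_{i+1}^\gamma,\qquad1\le i\le I .
\end{equation}

There are $u^{\alpha-d}$ holes, which is more than $G:=\lceil v^{1-\Delta}\rceil$. We distribute them as evenly as possible among $G$ groups, so that each group has volume at most $2v^\Delta$. Let $a:=v/(2G)\asymp u^{\sigma/k'}$. To a hole in group $l\in\{0,\dots,G-1\}$ we assign
\[
p:=v+2la,\qquad t_1:=p+a,\qquad t_2:=1,\qquad w(y):=(t_1-y)(t_2-y).
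\]
The intervals $[p,t_1]\subset[v,2v]$ of different groups are disjoint. On $[p,p+a/2]$ we have $a/4\le w\le a$.

\emph{Step 2: The priors.} Let $\nu$ be the uniform distribution on $k'+1$ equally spaced points $\xi_0,\dots,\xi_{k'}$ of $[0,1/(2I)]$, and let $\pi_0,\dots,\pi_{k'}$ be the Lagrange basis polynomials for these points. With $\mathrm D_z$ denoting the Dirac measure at $z$, define
\[
\nu_z:=\nu+q\Bigl(\mathrm D_z-\sum_{j=0}^{k'}\pi_j(z)\,\mathrm D_{\xi_j}\Bigr),\qquad z\in[0,4/a].
\]
Since $|\pi_j(z)|\lesssim a^{-k'}$, we can choose $q\asymp a^{k'}\asymp u^\sigma$ such that $q|\pi_j(z)|\le1/(k'+1)$ for all $j$ and $z$. Then $\nu_z$ is a probability measure that gives mass at least $q$ to $z$ and has the same moments as $\nu$ up to order $k'$.

For $b\in\{1,2\}$ we assign random values to the cells. A hole has value $p$. Given the values at one depth, those at the next depth are drawn independently as follows. If a cell has value $t_b$, we call it \emph{absorbed}, and its children get the value $t_b$. If it has another value $y$, each child gets a value
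\[
y+\xi\,w(y),\qquad\xi\sim\nu_z,\quad z:=(t_b-y)/w(y).
\]
By induction, the value of a cell of depth $i$ that is not absorbed lies in $[p,p+ia/(2I)]$. Hence $z\in[0,4/a]$, and each child is absorbed with probability at least $q$. Let $\phi:H\to[0,1]$ be given by the values at depth $I$.

We modify $\phi$ twice. First, and only for $b=2$, we replace the value $y$ of each cell of depth $I$ by an independent Bernoulli variable with mean $y$. This leaves absorbed cells unchanged. Second, for both $b$, we set the function to $t_b$ on the grid. We call the result $\tilde\phi$. Prior $b$ is the law of $f_{\e\tilde\phi}$, up to a conditioning in Step 4.

\emph{Step 3: The mixtures are close.} Let $y'$ be the value of a child of a cell with value $y$. For every polynomial $F$ of degree at most $k'$ we have
\begin{equation}\label{transition}
\E_b\bigl(F(y')\mid y\bigr)=\int F\bigl(y+\xi w(y)\bigr)\,d\nu(\xi).
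\end{equation}
This also holds for $y=t_b$, because $w(t_b)=0$. The right-hand side is a polynomial in $y$ of degree at most $2\deg F$ that does not depend on $b$.

Let $x_1,\dots,x_l$, with $l\le k$, be points in a cell of depth $i$ that lie on no cell boundary. We claim that the conditional expectation of $\phi(x_1)\cdots\phi(x_l)$, given the value $y$ of this cell, is a polynomial in $y$ of degree at most $2^{I-i}l$ that does not depend on $b$. For $i=I$ it is $y^l$. For $i<I$, we group the points by the children containing them. The conditional expectation factorizes over the children, and the claim follows from the claim for $i+1$ and \eqref{transition}. Taking $i=0$, we see that the functions
\[
\Psi_{b,l}(x_1,\dots,x_l):=\E_b\,\phi(x_1)\cdots\phi(x_l)\in[0,1]
\]
satisfy $\Psi_{1,l}=\Psi_{2,l}$ almost everywhere on each hole for $l\le k$.

Fix a cell $Q$ of depth $1$ and let $\theta:=n\e^2u_1^d$. By \eqref{params}, $\theta\asymp u^{\sigma(d-1)}\le u^\sigma$. Let $\bar\Lambda_b$ be the likelihood ratio of the mixture $\E_b\Pi_{f_{\e\phi}}$, restricted to $Q$, with respect to the Poisson process of intensity $n$ on $Q$. Expanding the exponential in \eqref{poisson} gives
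\[
\|\bar\Lambda_1-\bar\Lambda_2\|_2^2=\sum_{l\ge1}\frac{(n\e^2)^l}{l!}\int_{Q^l}(\Psi_{1,l}-\Psi_{2,l})^2\le\sum_{l>k}\frac{\theta^l}{l!}\le\theta^{k+1}.
\]
The values of the holes are deterministic, so both mixtures are products over the cells of depth $1$, with a common factor for the rest of $R$. Their total variation distance is thus at most
\[
u_1^{-d}\,\theta^{(k+1)/2}\lesssim u^{\sigma(k+1)/2-d(1+\sigma)}\to0 .
\]

It remains to control the two modifications. Condition on $\phi$ and let $\theta':=n\e^2u_I^d\to0$. The Bernoulli step preserves means, so the linear term in the expansion of \eqref{poisson} vanishes. Its $\chi^2$-divergence is therefore at most $\theta'^2$ on each cell of depth $I$, and at most $\exp(u_I^{-d}\theta'^2)-1$ in total. This tends to zero, since $u_I^{-d}\theta'^2\asymp u^{\Delta d-2d-2\sigma}$. Given the function after this step, the change on the grid has $\chi^2$-divergence at most $\exp(2dn\e^2u^{2d})-1\to0$. Consequently, the total variation distance between the two mixtures of $\Pi_{f_{\e\tilde\phi}}$ tends to zero.

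\emph{Step 4: Conditioning.} Under both priors, every cell of depth less than $I$ has an absorbed child, except with probability at most $Iu_I^{-d}\exp(-qu^{-\sigma d})$. This tends to zero because $qu^{-\sigma d}\gtrsim u^{-\sigma}$. Moreover, $\E_2\phi=\E_1\phi\le2v$, and hence
\[
\E_2\,\mu(\{\tilde\phi=1\})\le2v^2+2du^{2d}\le3v^2 .
\]
Under prior $2$ we thus have $\mu(\{\tilde\phi=1\})\le30v^2$ with probability at least $0.9$. We condition the priors on these events. The mixtures then have distance at most $0.1+o(1)\le1/4$.

\emph{Step 5: Assumption R.} Let $s\in(0,1]$ and $A:=T\cup\{\e\tilde\phi\ge s\}$. On each hole, the maximum of $\tilde\phi$ is $t_b$. If $A$ meets a hole, then its part in that hole consists of the grid and some cells of depth $I$, and it includes all absorbed cells of all depths. So $A$ is a connected finite union of closed boxes. Hence $\rs=1$, and separation holds with $\kappa=\infty$.

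For thickness, Lemma \ref{lem:frame} leaves the points $x\in A\cap H$ to be considered. If $4\delta\le u_{I+1}$, then $x$ lies in a cube of side $u_{I+1}$ contained in $A$. If $u_{i+1}<4\delta\le u_i$ with $1\le i\le I$, then the cell of depth $i-1$ containing $x$ has an absorbed child. This child has side $u_i$, and by \eqref{scales} its distance from $x$ is at most $u_{i-1}\lesssim\delta^\gamma$. In both cases (G1) applies. If $4\delta>u_1$, then $u\lesssim\delta^\gamma$ by \eqref{scales}, and we use Lemma \ref{lem:frame}.

For the boundary condition, it suffices by Lemma \ref{lem:frame} to bound $\mu((H\cap\partial A)^{+\delta})$ for $\delta<u$. The set $H\cap\partial A$ lies in the boundaries of the shells forming the grid. If the holes that meet $\partial A$ have total volume $v'$, then (G2) gives
\[
\mu\bigl((H\cap\partial A)^{+\delta}\bigr)\lesssim v'\min\{1,\delta/u_I\}\le v'(\delta/u_I)^{\alpha_b}.
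\]
For $b=1$, the ranges of $\tilde\phi$ on different groups lie in disjoint intervals. So these holes belong to a single group, and $v'\le2v^\Delta\asymp u_I^{\alpha_1}$. For $b=2$, we have $v'\le v\asymp u_I^{\alpha_2}$. In both cases the bound is $\lesssim\delta^{\alpha_b}$.

For flatness, let $s\le1$. For $b=1$, the set $\{0<f_{\e\tilde\phi}-1<s\}$ is empty if $s\le\e v$, and it always has volume at most $v$. For $b=2$, it is empty if $s\le\e$, and it always has volume at most $30v^2$. By \eqref{params}, flatness holds with exponent $\vt_b$.

Finally, $A_f$ contains $H$ under prior $1$, whereas $\mu(A_f\cap H)\le30v^2\le v/2$ under prior $2$. Hence (T) applies with $r=v/4$.
\end{proofof}

\end{document}
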